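\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\PF}{\operatorname{PF}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ee}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}

\title{Exponential accuracy and exact summation of the Tracy--Widom expansion for the largest eigenvalue in white Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\lambda_1$ be the largest eigenvalue of a real $p\times p$ white Wishart matrix on $n$ degrees of freedom, and let $N=n\wedge p$. Ma proved that the Tracy--Widom law approximates the distribution of the rescaled $\lambda_1$ with error $O(N^{-2/3})$. We show that the Tracy--Widom law is the first term of a series whose error after $m$ terms is at most $C^m(m!)^{2/3}N^{-2m/3}$. The constant is absolute, and the bound holds on the whole real line for all $n$, $p$ and $m$. A suitable truncation therefore has uniform error $O(e^{-cN})$. The power $2/3$ of the factorial is optimal. We also show that the series is Borel summable and that its Borel sum is the exact distribution of $\lambda_1$, for every $n,p\ge1$.
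\end{abstract}

\section{Introduction}

Let $X$ be an $n\times p$ data matrix with independent standard normal entries. Then $A=X'X\sim W_p(I,n)$ is a real white Wishart matrix. Its largest eigenvalue $\lambda_1$ is the statistic that the union intersection principle of \citet{roy} gives for testing an identity covariance. Exact expressions for its distribution exist \citep[Section 9.7]{muirhead}, but they grow in complexity with the dimension, and it is common to use an approximation.

\citet{johnstone01} proved that if $p\to\infty$ and $n/p\to\gamma\in(0,\infty)$, then $\lambda_1$, centered and scaled, converges to the law $F_1$ of \citet{tw96}. The complex case is due to \citet{johansson}, and \citet{elkaroui} obtained the rate $(n\wedge p)^{-2/3}$ there. For real data, put
\[
N=n\wedge p,\qquad a=n-\tfrac12,\qquad b=p-\tfrac12,
\]
\[
\mu=(\sqrt a+\sqrt b)^2,\qquad \sigma=(\sqrt a+\sqrt b)\bigl(a^{-1/2}+b^{-1/2}\bigr)^{1/3},
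\]
and $F_{n,p}(s)=P\{\lambda_1\le\mu+\sigma s\}$. \citet{ma08,ma12} proved that in Johnstone's regime, for $N$ even and $n\ne p$,
\begin{equation}\label{eq:ma}
|F_{n,p}(s)-F_1(s)|\le C(s_0)N^{-2/3}e^{-s/2}\qquad(s\ge s_0,\ N\ge N_0(s_0,\gamma)).
\end{equation}
\citet{jm} proved the analogue for the Gaussian ensembles. \citet{sx} obtained the rate $N^{-1/3+o(1)}$ for non-Gaussian data.

Greater accuracy requires correction terms, whose study was begun by \citet{choup} for complex matrices. The work closest to ours is that of \citet{b24,b26}. He introduced the parameters
\begin{equation}\label{eq:htau}
h=\tfrac14\bigl(a^{-1/2}+b^{-1/2}\bigr)^{4/3},\qquad \tau=\frac{4\sqrt{ab}}{(\sqrt a+\sqrt b)^2},
\end{equation}
which satisfy $\frac14N^{-2/3}\le h\le N^{-2/3}$ and $0<\tau\le1$. For complex matrices he proved an expansion in powers of the corresponding $h$ through order ten. For real matrices he derived one from structural hypotheses. Related results include expansions for other unitary ensembles \citep{lmz} and for eigenvalue densities \citep{frs}.

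In these results the order of the expansion is fixed and the dimension tends to infinity. For a given data set the dimension is fixed, and it is the order that can be chosen. One then wants to know how accurate the expansion can be made, and whether it determines the finite sample distribution. An expansion to every fixed order answers neither question, since its error constants may grow arbitrarily fast with the order. This paper answers both.

\medskip
\textit{Statement of the theoretical results.} The first theorem gives the dependence of the error on the order.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ and real functions $E_j(s,\tau)$, $j\ge0$, with the following properties. Each $E_j$ is a polynomial in $\tau$ of degree at most $j$, and $E_0=F_1$. For $s\in\mathbb R$ and $0\le\tau\le1$,
\begin{equation}\label{eq:coef}
\bigl|E_j(s,\tau)-\mathbf 1_{\{j=0,\,s\ge0\}}\bigr|\le C^{j+1}(j!)^{2/3}e^{-c|s|^{3/2}}.
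\end{equation}
For all integers $n,p,m\ge1$ and all $s\in\mathbb R$,
\begin{equation}\label{eq:main}
\Bigl|F_{n,p}(s)-\sum_{j=0}^{m-1}E_j(s,\tau)h^j\Bigr|
\le C^m(m!)^{2/3}h^m\exp\bigl\{-c\min(|s|^{3/2},N^{1/3}|s|)\bigr\}.
\end{equation}
\end{theorem}

Taking $m$ to be a small multiple of $N$ makes the error $O(e^{-cN})$; see Corollary \ref{cor:exp}. The second theorem removes the remaining error.

\begin{theorem}\label{thm:borel}
For $s\in\mathbb R$ and $0<\tau\le1$, the series
\[
\cB(s,\tau;\zeta)=\sum_{j\ge0}\frac{E_j(s,\tau)}{\Gamma(1+2j/3)}\,\zeta^j
\]
converges for $|\zeta|<c$, with $c>0$ absolute, and continues holomorphically to the sector $|\arg\zeta|<\pi/15$. For all integers $n,p\ge1$ and all $s$ with $\mu+\sigma s>0$,
\begin{equation}\label{eq:borel}
P\{\lambda_1\le\mu+\sigma s\}=\int_0^\infty e^{-t}\,\cB\bigl(s,\tau;h\,t^{2/3}\bigr)\,dt,
\end{equation}
and the integral converges absolutely.
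\end{theorem}

\begin{remark}
Once $N$ exceeds an absolute constant, the case $m=1$ of \eqref{eq:main} gives the bound $CN^{-2/3}e^{-|s|/2}$. This contains \eqref{eq:ma}, with no condition on parity, on $n/p$ or on $s$. For fixed $m$, \eqref{eq:main} gives the existence of the expansion predicted by Bornemann. The main content of the two theorems is the uniformity in $m$ and the identity \eqref{eq:borel}.
\end{remark}

\textit{Organization of the paper.} Section \ref{sec:stat} discusses consequences and optimality. Section \ref{sec:rmt} writes $F_{n,p}$ as a Pfaffian series that makes sense for complex $n$ and $p$. Section \ref{sec:proof} proves both theorems, using estimates for a Whittaker function that are established in Section \ref{sec:whit}. Appendix \ref{sec:app} contains three deferred proofs. Throughout, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless we say otherwise.

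\section{Statistical Implications and Discussion}\label{sec:stat}

\subsection{Quality of the approximation}

Write $\cR_m(s)=F_{n,p}(s)-\sum_{j<m}E_j(s,\tau)h^j$.

\begin{corollary}\label{cor:exp}
\textup{(a)} There is an absolute $\eta>0$ such that, with $m=\lceil\eta N\rceil$,
\[
\sup_{s\in\mathbb R}|\cR_m(s)|\le Ce^{-cN}\qquad\text{for all }n,p\ge1.
\]
\textup{(b)} For each $\gamma\ge1$ there is $C_\gamma$ such that $\sup_s|\cR_m(s)|\ge e^{-C_\gamma N}$ whenever $\max(n,p,m)\le\gamma N$.

\noindent\textup{(c)} The exponent $2/3$ of $m!$ in \eqref{eq:main} cannot be lowered.
\end{corollary}

\begin{proof}
By \eqref{eq:main}, $|\cR_m|\le\{C(m/N)^{2/3}\}^m$. For small $\eta$ and $N\ge1/\eta$ this is at most $e^{-m}$. For $N<1/\eta$ we have $m=1$ and the error is bounded. This proves (a).

For (b), take $s=K/h$ with $K\ge1$. Then $x=\mu+\sigma s=\mu(1+\tau K)$ lies in $[1,8\gamma KN]$. Since $\lambda_1\ge X_{11}^2$,
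\[
1-F_{n,p}(s)\ge ce^{-2x}\ge ce^{-16\gamma KN}.
\]
On the other hand, \eqref{eq:coef} gives $|1-\sum_{j<m}E_jh^j|\le C_\gamma^Ne^{-cK^{3/2}N}$. Choose $K=K(\gamma)$ so large that this is at most half of the preceding lower bound.

With a smaller exponent, the choice $m=n=p$ would give $\sup_s|\cR_m|\le e^{-cN\log N}$ for large $N$, contradicting (b).
\end{proof}

By (a), the truncated series reproduces every $p$-value larger than $e^{-cN/2}$ with relative error at most $Ce^{-cN/2}$. The bound \eqref{eq:ma} gives no control of the relative error this far into the tail.

\subsection{Related statistical settings}

\paragraph{Testing a specified covariance.} Let $S$ be the unbiased sample covariance matrix of $n+1$ Gaussian observations with covariance $\Sigma_0$. Then $n\lambda_1(\Sigma_0^{-1}S)$ is distributed as $\lambda_1$. Both theorems therefore apply to the null distribution of Roy's test, and to the test of unit isotropic variation in principal component analysis.

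\paragraph{Large samples in fixed dimension.} Fix $p$ and let $n\to\infty$. Then $(A-nI)/\sqrt n$ converges in law to a Gaussian orthogonal ensemble matrix $G$ with off-diagonal variance one, while $\tau\to0$ and $h\to b^{-2/3}/4$. Our constants do not depend on $n$. Hence \eqref{eq:main} and Corollary \ref{cor:exp}(a) hold, with $\tau=0$ and $N=p$, for the law of $b^{1/6}\{\lambda_1(G)-2\sqrt b\}$.

\subsection{Other issues}

The $E_j$ are constructed in \eqref{eq:Ej} below. They are uniquely determined by \eqref{eq:main}, because multiplying $(a,b)$ by an odd integer preserves $\tau$. \citet{b24} predicts that $E_j$ is a combination of derivatives of $F_1$ with polynomial coefficients. We neither use nor prove this form. We have also not computed numerical values for $C$, $c$ and $\eta$.

\section{Random Matrix Theory}\label{sec:rmt}

The law of $\lambda_1$ and the parameters $\mu,\sigma,h,\tau$ are symmetric in $n$ and $p$, so we take $n\ge p$. The proof of \eqref{eq:ma} starts from the square root of an operator determinant \citep{tw98}. We need to continue the distribution to complex $n$ and $p$, where that determinant may vanish. We therefore use a formula without a square root.

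\subsection{Pfaffian series and kernel representation}

Let $\psi$ be a function and $D$ an antisymmetric kernel. For even $k$, let $\Pi_k(x_1,\dots,x_k)$ be the Pfaffian of $[D(x_i,x_j)]$, with $\Pi_0=1$. For odd $k$, first border this matrix by the last column $(\psi(x_i))_i$ and the corresponding negative row. Define
\[
\PF(s;\psi,D)=\sum_{k\ge0}(-1)^k\int_{s<x_1<\dots<x_k}\Pi_k(x_1,\dots,x_k)\,dx.
\]
If $K\ge1$, $|\psi(x)|\le K\phi(x)$ and $|D(x,y)|\le K\phi(x)\phi(y)$, then Hadamard's inequality gives
\begin{equation}\label{eq:had}
|\Pi_k(x_1,\dots,x_k)|\le\{K^2(k+1)\}^{(k+1)/4}\prod_i\phi(x_i).
\end{equation}
So the series converges when $\phi$ is integrable.

For a symmetric function $U$ and a solution $y$ of $y''(s)=U(s,s)y(s)$, put
\begin{equation}\label{eq:D}
\cD_U[y](s,t)=\frac{y(s)y'(t)-y'(s)y(t)}{2(s-t)^2}-\frac{y'(s)y'(t)-U(s,t)y(s)y(t)}{2(s-t)}.
\end{equation}
This kernel is antisymmetric. By the differential equation, $(s-t)^2\cD_U[y]$ and its $s$-derivative vanish at $s=t$. Thus the singularity on the diagonal is removable when $U$ is holomorphic.

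Let $\kappa=(a+b)/2$ and $\alpha=a-b$, and let $W=W_{\kappa,\alpha/2}$ be Whittaker's function \citep[Chapter 16]{ww}. It is entire in $(\kappa,\alpha,\log x)$ and even in $\alpha$. It satisfies $W(x)\sim x^\kappa e^{-x/2}$ as $x\to\infty$ in $|\arg x|\le\pi/2$, locally uniformly in the parameters. It solves $W''(x)=Q^*(x,x)W(x)$, where
\[
Q^*(x,y)=\frac14-\frac\kappa2\Bigl(\frac1x+\frac1y\Bigr)+\frac{\alpha^2-1}{4xy}.
\]

\begin{proposition}\label{prop:pf}
For all integers $n\ge p\ge1$ and all $x>0$, we have $P\{\lambda_1\le x\}=\PF(x;\psi^*,D^*)$, where
\begin{equation}\label{eq:central}
\psi^*(x)=\frac{\sqrt\pi}{2^\kappa\Gamma(n/2)\Gamma(p/2)}\,\frac{W(x)}x,\qquad
D^*=\frac{\cD_{Q^*}[W]}{\Gamma(n)\Gamma(p)}.
\end{equation}
\end{proposition}

The proof is in Section \ref{sec:apf}. Its ingredients are the formula of \citet{debruijn} and the relation between the skew inner product and Laguerre polynomials that underlies \citet{widom} and \citet{adler}. The function $\psi^*$ is a weighted expected characteristic polynomial, as in the Euler characteristic method \citep{kuriki}. What matters here is that \eqref{eq:central} has the same form for both parities and is analytic in all its variables.

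\subsection{Scaling the kernel}

Put $\rho=\sqrt{1-\tau}$ and $\nu=(4h)^{-3/2}$. Inverting \eqref{eq:htau} gives
\begin{equation}\label{eq:param}
a=\frac{4\nu}{(1-\rho)^2},\qquad b=\frac{4\nu}{(1+\rho)^2},\qquad \mu=\frac{16\nu}{\tau^2},\qquad \sigma=\tau h\mu=\frac2{\tau\sqrt h}.
\end{equation}
We have $4\kappa=\mu(2-\tau)$ and $\alpha^2=\mu^2(1-\tau)$, and therefore
\[
Q(s,t):=\sigma^2Q^*(\mu+\sigma s,\mu+\sigma t)=\frac{(s+t)/2+hst-\tau^2h^2/4}{(1+\tau hs)(1+\tau ht)}.
\]
The function $w(s)=W(\mu+\sigma s)$ is a solution of
\begin{equation}\label{eq:ode}
y''(s)=Q(s,s)y(s),
\end{equation}
which is Airy's equation when $h=0$. Define
\begin{equation}\label{eq:F}
F(s;h,\tau)=\PF(s;\psi,D),\qquad \psi(t)=\frac{k_1w(t)}{1+\tau ht},\qquad D=k_2\cD_Q[w],
\end{equation}
where
\[
k_1=\frac{\sqrt\pi\,\tau h}{2^\kappa\Gamma(n/2)\Gamma(p/2)},\qquad k_2=\frac1{\sigma\Gamma(n)\Gamma(p)}.
\]
By Proposition \ref{prop:pf}, $F(s;h,\tau)=F_{n,p}(s)$ when $n,p$ are positive integers and $\mu+\sigma s>0$.

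Now regard $\tau\in(0,1]$ and $h$ as independent variables, with $h$ in the sector
\[
\cS=\{h\ne0:\ |\arg h|<4\pi/9\}.
\]
The other parameters are given by \eqref{eq:param}, $n=a+\frac12$ and $p=b+\frac12$. We take $\log(\mu+\sigma t)=\log\mu+\log(1+\tau ht)$, with principal branches. Let $s_-=\max(-s,0)$ and $h_s=1/(\tau s_-)\in(0,\infty]$.

Since $\re\sigma>0$, the function $w$ decays exponentially along the positive axis and in a strip around it, locally uniformly in $h$. So do $\psi$ and $D$. By \eqref{eq:had}, the function $h\mapsto F(s;h,\tau)$ is holomorphic in $\cS\cap\{|h|<h_s\}$.

\subsection{Lipschitz bound}

Let $\ell,M,K\ge1$ and $\mathbb D_\ell=\{|z|<2\ell\}$. Let $\phi:[0,\infty)\to(0,1]$ have integral at most $K$, and set $\phi=M$ on $\mathbb D_\ell\setminus[0,\infty)$. Consider pairs $(\psi,D)$ defined for arguments in $\mathbb D_\ell\cup[0,\infty)$ and holomorphic in each argument on $\mathbb D_\ell$. Give them the norm
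\[
\|(\psi,D)\|=\max\Bigl\{\sup\frac{|\psi(x)|}{\phi(x)},\ \sup\frac{|D(x,y)|}{\phi(x)\phi(y)}\Bigr\}.
\]

\begin{proposition}\label{prop:lip}
If two such pairs have norm at most $K$, then
\[
|\PF(s;\psi,D)-\PF(s;\tilde\psi,\tilde D)|\le C_K\|(\psi-\tilde\psi,D-\tilde D)\|\times
\begin{cases}\int_s^\infty\phi,&s\ge0,\\[2pt] \exp\{\log^2(2M\ell)\},&-\ell\le s<0,\end{cases}
\]
where $C_K$ depends only on $K$.
\end{proposition}

The proof is in Section \ref{sec:alip}. The slow growth in $M$ comes from analyticity and is needed for the left tail.

\section{Proof}\label{sec:proof}

We approximate $F$ by cutting off the half-line at a point $L$. The truncated function is holomorphic in a full disc about $h=0$ of radius proportional to $1/L$, and the truncation error is of order $e^{-cL^{3/2}}$. Cauchy's inequalities then give factorial bounds. Deriving such bounds from exponentially small differences of holomorphic functions is a classical idea, familiar from the Ramis--Sibuya theorem \citep{balser}.

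\subsection{Preliminaries}

For $r\ge0$ let $\Lambda_r(s)=|s|\min(|s|,1/r)^{1/2}$, so that $\Lambda_0(s)=|s|^{3/2}$. Let
\[
\cP_L=\{(h,\tau)\in\mathbb C^2:\ |h|<\delta/L,\ |\tau|<3\}.
\]
We compare the cutoff $L$ with a larger cutoff $L'$ in two cases:
\begin{enumerate}
\item[(i)] $L'=2L$, $(h,\tau)\in\cP_{2L}$, and $r=0$;
\item[(ii)] $L'=\infty$, $h\in\cS$, $|h|<\delta/L$, $0<\tau\le1$, and $r=|h|$.
\end{enumerate}

\begin{lemma}\label{lem:whit}
There are absolute constants $0<\delta\le1/100$ and $\bar L\ge100$ with the following property. For each $L\ge\bar L$ there are functions $\beta_L,\xi_L$ holomorphic on $\cP_L$, and a solution $y_L$ of \eqref{eq:ode} holomorphic on $\{|s|<2L\}\times\cP_L$, such that:
\begin{enumerate}
\item[(a)] On $\cP_L$ we have $|\beta_L|+|\xi_L|\le C$, and $|y_L(s)|\le e^{-c\Lambda_0(s)}$ for $0\le s\le L$. The coefficient of $h^j$ in each of $\beta_L,\xi_L,y_L$ is a polynomial in $\tau$ of degree at most $j$.
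\item[(b)] In case \textup{(ii)}, $w(0)\ne0$, and $y_\infty=w/w(0)$ satisfies $|y_\infty(s)|\le e^{-c\Lambda_r(s)}$ for $s\ge0$.
\item[(c)] Put $\beta_\infty=k_1w(0)$ and $\xi_\infty=k_2w(0)^2$. In both cases,
\[
|\beta_{L'}-\beta_L|+|\xi_{L'}-\xi_L|+\max_{[0,L]}|y_{L'}-y_L|\le Ce^{-cL^{3/2}}.
\]
\end{enumerate}
\end{lemma}

This lemma is proved in Section \ref{sec:whit}. We also use two known tail bounds. The first is
\begin{equation}\label{eq:ds}
P\{\sqrt{\lambda_1}\ge\sqrt n+\sqrt p+t\}\le e^{-t^2/2}\qquad(t\ge0),
\end{equation}
from \citet[Theorem II.13]{ds}. The second is from \citet[Theorem 2]{lr}: for $n\ge p\ge1$ and $0<\ee\le1$,
\[
P\{\lambda_1\le(\sqrt n+\sqrt p)^2(1-\ee)\}\le C\exp\bigl\{-c\,np\,\ee^3\min(\ee^{-1},\sqrt{n/p})\bigr\}.
\]
Take $\ee=\tau h\ell$, and use $\mu\le(\sqrt n+\sqrt p)^2$, $\tau\ge\sqrt{p/(2n)}$ and $h\ge p^{-2/3}/4$. The probability vanishes if $\ee>1$. We obtain an absolute $c_1\in(0,1]$ such that
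\begin{equation}\label{eq:left}
F_{n,p}(-\ell)\le C\exp\{-c_1\min(\ell^3,\ell^2/h)\}\qquad(\ell>0).
\end{equation}

Finally, the inequality $u^m\le m!\,e^u$ gives, for every $\ee>0$,
\begin{equation}\label{eq:elem}
x^m\le C_\ee^m(m!)^{2/3}e^{\ee x^{3/2}}\qquad(x\ge0,\ m\ge0).
\end{equation}

\subsection{Kernel convergence}

Let $\psi_L(t)=\beta_Ly_L(t)/(1+\tau ht)$ and $D_L=\xi_L\cD_Q[y_L]$, both set to zero when an argument lies in $(L,\infty)$. Define $F_L(s;h,\tau)=\PF(s;\psi_L,D_L)$. By \eqref{eq:F}, $F_\infty=F$.

\begin{proposition}\label{prop:conv}
After enlarging $\bar L$, there are absolute constants $C_0,c_0>0$ with the following property. Put
\[
G_r(s)=C_0e^{-c_0\Lambda_r(s)}\quad(s\ge-1),\qquad G_r(s)=e^{C_0|s|^3}\quad(s<-1).
\]
If $\max(\bar L,2s_-)\le L<\infty$, then $F_L$ is holomorphic on $\cP_L$ and $|F_L-1|\le G_0(s)$ there. Its coefficient of $h^j$ is a polynomial in $\tau$ of degree at most $j$. In cases \textup{(i)} and \textup{(ii)},
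\[
|F_{L'}-F_L|\le G_r(s)e^{-c_0L^{3/2}}.
\]
\end{proposition}

\begin{proof}
We use two facts about a solution $y$ of \eqref{eq:ode}. On a real interval of length one, $|y'|\le2\max|y|+\max|y''|$. Along a complex segment of length $d$ on which $|Q(z,z)|\le\omega^2$, the quantity $\omega|y|+|y'|$ grows by a factor of at most $e^{\omega d}$, by Gronwall's inequality.

At all points considered below, $|1+\tau hz|\ge1/2$, and
\[
|Q(z,z')|\le C(1+|z|)(1+|z'|),\qquad |Q(z,z)|\le C(1+|z|+r|z|^2).
\]
The term $r|z|^2$ is needed only for $y_\infty$ outside $|z|<2L$. Put
\[
[y](t)=(1+|t|)\max_{|z-t|\le2}\bigl(|y(z)|+|y'(z)|\bigr).
\]

For real $t\ge0$, the two facts turn each bound on $|y(t)|$ in Lemma \ref{lem:whit} into a bound on $[y](t)$, at the cost of a factor $C\exp\{C(\sqrt t+\sqrt r\,t)\}$. Here $\sqrt t+\sqrt r\,t$ is at most $2\sqrt t$ when $t\le1/r$, and at most $2r\Lambda_r(t)$ otherwise. Since $r\le\delta/\bar L$, the factor is absorbed by the decay once $\bar L$ is large. Thus $[y_L](t)\le Ce^{-c\Lambda_0(t)}$ on $[0,L]$, and $[y_{L'}](t)\le Ce^{-c\Lambda_r(t)}$ for $0\le t\le L'$. Moreover,
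\[
[y_{L'}-y_L](t)\le Ce^{-cL^{3/2}}e^{-c\Lambda_r(t)}\qquad(0\le t\le L).
\]

Let $\ell=\max(1,s_-)$, so that $2\ell\le L$. On $|z|\le2\ell+2$ we have $|Q(z,z)|\le C\ell$. Gronwall's inequality along radii gives $[y](t)\le e^{C\ell^{3/2}}[y](0)$ for $t\in\mathbb D_\ell$ and every solution $y$.

Next, $|\cD_Q[y](t,u)|\le C[y](t)[y](u)$. This is immediate from \eqref{eq:D} when $|t-u|\ge1$. Otherwise it follows from the maximum principle in the first variable on the disc $|z-u|\le1$. In the same way,
\[
|\cD_Q[y]-\cD_Q[\tilde y]|(t,u)\le C\bigl\{[y-\tilde y](t)\,[y](u)+[\tilde y](t)\,[y-\tilde y](u)\bigr\}.
\]
If an argument $t$ exceeds $L$, only the pair with index $L'$ contributes to the difference of the kernels. For such $t$ we have $\Lambda_r(t)\ge L^{3/2}$, because $rL\le1$.

Take $\phi=e^{-c\Lambda_r}$ with $c$ small, and $M=e^{C\ell^{3/2}}$ with $C$ large. We have shown that both pairs have norm at most $C$, and that their difference has norm at most $Ce^{-cL^{3/2}}$. Proposition \ref{prop:lip} gives the bound on $F_{L'}-F_L$. Comparing with the zero pair, with $r=0$, gives the bound on $F_L-1$ throughout $\cP_L$. The series converges uniformly on $\cP_L$, so it inherits holomorphy and the degree property from Lemma \ref{lem:whit}(a).
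\end{proof}

The bound $e^{C_0|s|^3}$ is far from the true size of $F_L$ in the left tail. The next lemma, proved in Section \ref{sec:aleft}, improves it on a smaller disc. It transfers \eqref{eq:left} from integer to complex dimensions by interpolation.

\begin{lemma}\label{lem:left}
There are absolute constants $K\ge\bar L$ and $0<\delta_1\le\delta/K$ such that, for $\ell>1$ and $L_*=K\ell^2$,
\begin{equation}\label{eq:K}
e^{C_0\ell^3-c_0L_*^{3/2}/2}\le e^{-\ell^3},
\end{equation}
and $|F_{L_*}(-\ell;h,\tau)|\le Ce^{-c\ell^3}$ for all complex $|h|<\delta_1/\ell^2$ and $0<\tau\le1$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $s$ and $\tau\in(0,1]$. Let $L_*=\bar L$ if $s\ge-1$, and $L_*=Ks^2$ otherwise. Put $L_i=2^iL_*$ and $\Delta_i=F_{L_{i+1}}-F_{L_i}$. Writing $[h^j]$ for a Taylor coefficient, define
\begin{equation}\label{eq:Ej}
E_j(s,\tau)=\lim_{i\to\infty}[h^j]F_{L_i}=[h^j]F_{L_*}+\sum_{i\ge0}[h^j]\Delta_i.
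\end{equation}
By Proposition \ref{prop:conv}, Cauchy's inequality and \eqref{eq:elem},
\begin{equation}\label{eq:sumcoef}
\sum_{i\ge0}\bigl|[h^j]\Delta_i\bigr|\le G_0(s)\sum_{i\ge0}e^{-c_0L_i^{3/2}}\Bigl(\frac{2L_i}\delta\Bigr)^j
\le C^{j+1}(j!)^{2/3}G_0(s)e^{-c_0L_*^{3/2}/2}.
\end{equation}
So the limit exists, and it is a polynomial in $\tau$ of degree at most $j$.

For a holomorphic function $f$, let $\mathsf H_mf$ be its Taylor polynomial of degree $m-1$, and let $\mathsf T_mf=f-\mathsf H_mf$. If $|f|\le M$ on $|h|<R$, then
\begin{equation}\label{eq:cauchy}
|\mathsf T_mf|\le2M(|h|/R)^m\ \text{ for }|h|\le R/2,\qquad
|\mathsf H_mf|\le M(4|h|/R)^m\ \text{ for }|h|\ge R/2.
\end{equation}
Let $m\ge1$ and $h\in\cS$ with $|h|\le\delta/(2L_*)$. Choose $I\ge0$ with $\delta/(4L_I)<|h|\le\delta/(2L_I)$. Then
\[
F-\sum_{j<m}E_jh^j=\mathsf T_mF_{L_*}+(F-F_{L_I})+\sum_{i<I}\mathsf T_m\Delta_i-\sum_{i\ge I}\mathsf H_m\Delta_i.
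\]
By Proposition \ref{prop:conv} and \eqref{eq:cauchy}, the last three terms together have modulus at most
\[
3G_{|h|}(s)\sum_{i\ge0}e^{-c_0L_i^{3/2}}(8L_i|h|/\delta)^m.
\]
Using \eqref{eq:elem} again, we get
\begin{equation}\label{eq:rem}
\Bigl|F-\sum_{j<m}E_jh^j\Bigr|\le|\mathsf T_mF_{L_*}|+C^m(m!)^{2/3}|h|^mG_{|h|}(s)e^{-c_0L_*^{3/2}/2}.
\end{equation}

\paragraph{Case $s\ge-1$.} Apply Cauchy's inequality and \eqref{eq:cauchy} to $F_{\bar L}-1$, which is bounded by $G_0(s)$. Then \eqref{eq:sumcoef} gives \eqref{eq:coef}. For $h\in\cS$ with $|h|\le\bar h:=\delta/(2\bar L)$, \eqref{eq:rem} gives
\begin{equation}\label{eq:sector}
\Bigl|F(s;h,\tau)-\sum_{j<m}E_j(s,\tau)h^j\Bigr|\le C^m(m!)^{2/3}|h|^me^{-c\Lambda_{|h|}(s)}.
\end{equation}
For integer $n,p$ we have $h^{-1/2}\ge N^{1/3}$, so this proves \eqref{eq:main} when $h\le\bar h$.

Suppose $\bar h<h\le1$, so that $N$ is bounded. We have $\sigma/\sqrt\mu=(4h)^{1/4}$, and hence $\sqrt{\mu+\sigma s}-\sqrt\mu\ge c\sqrt s$ for $s\ge1$. Also $\sqrt n+\sqrt p\le\sqrt\mu+1$. By \eqref{eq:ds}, $1-F_{n,p}(s)\le Ce^{-c|s|}$ for $s\ge-1$. Now bound each term of the sum by \eqref{eq:coef}. Since $h^m\ge\bar h^m$, \eqref{eq:main} follows with a larger $C$.

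\paragraph{Case $s=-\ell<-1$.} By Lemma \ref{lem:left}, $|[h^j]F_{L_*}|\le C(\ell^2/\delta_1)^je^{-c\ell^3}$. Combine this with \eqref{eq:K}, \eqref{eq:sumcoef}, and \eqref{eq:elem} at $x=\ell^2$. The result is
\begin{equation}\label{eq:coefleft}
|E_j(-\ell,\tau)|\le C^{j+1}(j!)^{2/3}e^{-c\ell^3},
\end{equation}
which implies \eqref{eq:coef}. The same argument, with \eqref{eq:cauchy} and \eqref{eq:rem}, proves \eqref{eq:sector} for $h\in\cS$ with $|h|\le\delta_1/(2\ell^2)$. For integer $n,p$ in this range, $\mu+\sigma s>0$ and \eqref{eq:main} follows.

It remains to treat integer $n,p$ with $\delta_1/(2\ell^2)<h\le1$. Then $\min(\ell^3,\ell^2/h)\ge c(\ell^{3/2}+h^{-3/2})$. By \eqref{eq:left}, and \eqref{eq:elem} at $x=1/h$,
\[
F_{n,p}(-\ell)\le C^m(m!)^{2/3}h^me^{-c\ell^{3/2}}.
\]
For $j<m$ we have $h^j\le h^m(2\ell^2/\delta_1)^{m-j}$. By \eqref{eq:coefleft} and \eqref{eq:elem},
\[
|E_j|h^j\le C^m\{j!\,(m-j)!\}^{2/3}h^me^{-c\ell^3}\le C^m(m!)^{2/3}h^me^{-c\ell^3}.
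\]
Adding these $m+1$ bounds proves \eqref{eq:main}.

\medskip
The bound \eqref{eq:coef} extends to $\tau=0$ by continuity. The $E_j$ are real by \eqref{eq:sector}, because $F$ is real for $h>0$. Finally, $E_0$ does not depend on $\tau$. Comparing \eqref{eq:main} for $m=1$ with \eqref{eq:ma}, along $n=2p$ with $p$ even, shows that $E_0=F_1$. \qed

\subsection{Proof of Theorem \ref{thm:borel}}

Convergence near $\zeta=0$ follows from \eqref{eq:coef} and Stirling's formula. The rest is the argument of Watson's summability theorem \citep{sokal,balser}. We give it in full because we need the conclusion for every $h<h_s$, and not only for small $h$.

Fix $s$, $\tau$ and $0<h<h_s$. Constants may now depend on these. Put $z_0=h^{-3/2}$ and $f(z)=F(s;z^{-2/3},\tau)$, and choose $R_0$ with $h_s^{-3/2}<R_0<z_0$. The function $f$ is holomorphic near
\[
Z=\{|z|\ge R_0,\ |\arg z|\le3\pi/5\},
\]
because $2\pi/5<4\pi/9$. On $Z$ it is bounded, and
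\begin{equation}\label{eq:fz}
\Bigl|f(z)-\sum_{j<m}E_jz^{-2j/3}\Bigr|\le C^m(m!)^{2/3}|z|^{-2m/3}\qquad(m\ge1).
\end{equation}
For large $|z|$ this is \eqref{eq:sector}. On the remaining compact set it follows from \eqref{eq:coef} after enlarging $C$.

For $R\ge R_0$, let $\mathcal C_R$ be the boundary of $Z\cap\{|z|\ge R\}$, oriented upwards. Define
\[
\mathfrak b(t)=\frac1{2\pi i}\int_{\mathcal C_R}e^{zt}f(z)\,\frac{dz}z.
\]
This function does not depend on $R$ and is holomorphic for $|\arg t|<\pi/10$. By Hankel's formula, the same integral sends $z^{-2j/3}$ to $t^{2j/3}/\Gamma(1+2j/3)$. For small $t>0$, take $R=m/t$ and apply \eqref{eq:fz}:
\[
\Bigl|\mathfrak b(t)-\sum_{j<m}\frac{E_jt^{2j/3}}{\Gamma(1+2j/3)}\Bigr|\le C^m(m!)^{2/3}(t/m)^{2m/3}e^m\le(Ct^{2/3})^m.
\]
Letting $m\to\infty$ shows that $\mathfrak b(t)=\cB(s,\tau;t^{2/3})$ for small $t$. This gives the continuation to $|\arg\zeta|<\pi/15$.

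Now take $R=R_0$. Since $\int_{\mathcal C_{R_0}}|z|^{-1}(z_0-\re z)^{-1}|dz|<\infty$, Fubini's theorem gives
\[
z_0\int_0^\infty e^{-z_0t}\,\mathfrak b(t)\,dt=\frac1{2\pi i}\int_{\mathcal C_{R_0}}\frac{z_0f(z)}{z(z_0-z)}\,dz=f(z_0).
\]
The last equality follows by closing the contour in $Z$, where the integrand is $O(|z|^{-2})$. After rescaling $t$, the left side is the integral in \eqref{eq:borel}. For integer $n,p$, the condition $h<h_s$ is the same as $\mu+\sigma s>0$, and then $f(z_0)=F_{n,p}(s)$. \qed

\section{Whittaker Function Asymptotics}\label{sec:whit}

This section proves Lemma \ref{lem:whit}. The usual tool for \eqref{eq:ode} is the Liouville--Green method, for which \citet{dgs} give sharp error bounds. We use a maximum principle instead. It applies because the values of the potential stay close to a sector of the right half-plane when $h$ is complex. Sectoriality plays a similar role in the work of \citet{ggs} on the anharmonic oscillator.

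\subsection{Bounds for $y_L$ and $y_\infty$}

For $0\le r\le1$ and $s\ge0$, let
\[
\Theta_r(s)=\frac13\int_0^s\sqrt{\frac t{1+rt}}\,dt,\qquad\text{so that}\qquad \frac{\Lambda_r(s)}{12}\le\Theta_r(s)\le\frac{\Lambda_r(s)}3.
\]

\begin{lemma}\label{lem:max}
Let $y$ solve \eqref{eq:ode} on $[0,R]$, and suppose that
\begin{equation}\label{eq:pos}
\re Q(s,s)\ge\frac s{6(1+rs)}-\frac1{40}\qquad(0\le s\le R).
\end{equation}
Then, for $\vartheta\in\{\frac12,1\}$, the function $|y|e^{\vartheta\Theta_r}$ attains its maximum at an endpoint.
\end{lemma}

\begin{proof}
Where $y\ne0$, writing $y$ in polar form gives $|y|''\ge(\re Q)|y|$. For $\varphi=e^{-\vartheta\Theta_r}$ and $s>0$,
\[
\frac{\varphi''}\varphi\le\frac s{9(1+rs)}-\frac1{12\sqrt s\,(1+rs)^{3/2}}<\re Q(s,s).
\]
The strict inequality holds for $s\le1$ because $2^{-3/2}/12>1/40$. It holds for $s\ge1$ because $s/\{18(1+rs)\}\ge1/36$. At a positive interior maximum of $v=|y|/\varphi$ we would have $v'=0$ and $\varphi v''=|y|''-v\varphi''>0$, which is impossible.
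\end{proof}

On $\cP_L$ we have $|hs|\le0.01$ and $|\tau hs|\le0.03$ for $0\le s\le L$. So \eqref{eq:pos} holds on $[0,L]$ with $r=0$. By Lemma \ref{lem:max}, a solution vanishing at $0$ and $L$ vanishes identically. Hence there is a unique solution with
\[
y_L(0)=1,\qquad y_L(L)=0,
\]
and it satisfies $|y_L|\le e^{-\Theta_0}$ on $[0,L]$. Expressing $y_L$ through a fundamental system shows that it is holomorphic on $\{|s|<2L\}\times\cP_L$. Near $h=0$ it is, like $Q$, a holomorphic function of $(h,\tau h)$. This gives the degree property.

Now consider case (ii), and let $s>0$. The numbers $0$, $\arg(1+\tau hs)$, $\arg(1+hs)$, $\arg h$ form a monotone sequence. Also $1\le|1+\tau hs|\le|1+hs|\le1+rs$. Therefore
\[
\frac{s(1+hs)}{(1+\tau hs)^2}
\]
has modulus at least $s/(1+rs)$, and its argument is at most $4\pi/9$ in absolute value. Since $\cos(4\pi/9)>1/6$, \eqref{eq:pos} holds on $[0,\infty)$.

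Moreover $\re\sigma/2\ge r^{-1/2}\cos(2\pi/9)>r^{-1/2}/3$, so $|w|e^{\Theta_r}\to0$ at infinity. Lemma \ref{lem:max} with $R\to\infty$ gives $|w|\le|w(0)|e^{-\Theta_r}$. As $w\not\equiv0$, this proves part (b).

In both cases, $y_{L'}-y_L$ vanishes at $0$ and has modulus at most $e^{-\Theta_r(L)}$ at $L$. Lemma \ref{lem:max} with $\vartheta=\frac12$ bounds it on $[0,L]$ by $e^{-\Theta_r(L)/2}\le e^{-L^{3/2}/24}$. This proves all the assertions about $y_L$ and $y_\infty$.

\subsection{Integral representations of $\xi_\infty$ and $\beta_\infty$}

First let $h>0$. In \eqref{eq:param} we now allow $-1<\rho<1$, with $\tau=1-\rho^2$. Changing the sign of $\rho$ exchanges $a$ and $b$ and leaves $W$ unchanged. The loop integral of \citet[Section 16.12]{ww} reads
\[
W(\mu)=\frac{\Gamma(b+\frac12)\,\mu^{(\alpha+1)/2}e^{-\mu/2}}{2\pi i}\int\frac{e^{\Phi(z)}\,dz}{\sqrt{z(1-z)}},\qquad \Phi(z)=\mu z-b\log z+a\log(1-z).
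\]
The path comes from $-\infty$ in the lower half-plane, crosses $(0,1)$, and returns to $-\infty$ in the upper half-plane.

Substitute $z=\theta+\tau t/4$, where $\theta=(1-\rho)/2=\sqrt{b/\mu}$. Put
\[
q(t)=1+\rho t-\tfrac14(1-\rho^2)t^2,\qquad T(t)=\int_0^t\frac{u^2\,du}{q(u)}.
\]
Since $\Phi'(z)=-\mu(z-\theta)^2/\{z(1-z)\}$ and $z(1-z)=\tau q(t)/4$, we have $\Phi(z)=\Phi(\theta)-\nu T(t)$.

As in \citet{cfu}, introduce the variable $v=(3T)^{1/3}=t+O(t^2)$. Set
\[
V(v,\rho)=q(t)^{-1/2}\,\frac{dt}{dv}=\frac{v^2\sqrt{q(t)}}{t^2}.
\]
For some absolute $v_0>0$, this function is holomorphic and bounded for complex $|v|<v_0$ and $|\rho|<2$. It satisfies
\begin{equation}\label{eq:sym}
V(0,\rho)=1,\qquad V(-v,-\rho)=V(v,\rho).
\end{equation}
Its coefficient of $v^k$ is a polynomial in $\rho$ of degree at most $k$, because $q$ has the same property.

\paragraph{Continuation of $V$.} Let $-1<\rho<1$. We claim that $V$ continues to the two sectors $|\arg v\mp2\pi/3|<\pi/6$, and that
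\begin{equation}\label{eq:V}
|V(v,\rho)|\le C(1+|v|^2)\qquad\text{for }|\arg v\mp2\pi/3|\le\pi/9.
\end{equation}
Each sector corresponds to the half-plane $\re T>0$. As a function of $T$, $u=1/t$ solves the polynomial equation
\[
\frac{du}{dT}=-u^2\bigl(u^2+\rho u-\tau/4\bigr).
\]
It can be continued as long as it stays bounded. It never reaches an equilibrium, so $t$ stays finite and $q(t)\ne0$.

The residues of $t^2/q(t)$ are real. Hence $\re T$ is a single-valued function of $t$, and it is $O(|t|^3)$ for $|t|\le1/2$. It follows that $|t|\ge c\min\{1,(\re T)^{1/3}\}$ along any continuation. So $u$ cannot blow up in $\re T>0$, and the continuation exists. In the range of \eqref{eq:V} we get $|t|\ge c\min(1,|v|)$. Together with $|q(t)|\le(1+|t|)^2$, this proves the claim.

\paragraph{The path of integration.} The ray $\arg v=2\pi/3$ corresponds to $T>0$. Its image in the $z$-plane leaves $\theta$ into the upper half-plane. It stays there, by uniqueness for the real differential equation above. Along it $\im\Phi=0$, that is,
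\[
\mu\im z=b\arg z+a|\arg(1-z)|.
\]
This gives $\im z\le\pi$. It also gives $|1-z|\ge a/\mu$, because $|\arg(1-z)|\ge\im z/|1-z|$. Since $\re\Phi\to-\infty$ along the path, these two bounds force $\re z\to-\infty$. The path and its mirror image therefore form an admissible loop.

With $\ee=\nu^{-1/3}=2\sqrt h$, the loop integral becomes
\begin{equation}\label{eq:w0}
w(0)=\Gamma(b+\tfrac12)\sqrt\sigma\;\frac{(a/e)^{a/2}}{(b/e)^{b/2}}\;J(\ee,\rho),
\end{equation}
where
\begin{equation}\label{eq:J}
J(\ee,\rho)=\frac1{2\pi i}\int_{\infty e^{-2\pi i/3}}^{\infty e^{2\pi i/3}}e^{-v^3/3}\,V(\ee v,\rho)\,dv
\end{equation}
is taken along the two rays through the origin. Multiply \eqref{eq:w0} by the same formula with $a$ and $b$ exchanged. This gives
\begin{equation}\label{eq:xi}
\xi_\infty=J(\ee,\rho)\,J(\ee,-\rho).
\end{equation}

The duplication formula and the identity $\tau^2h^2\sigma\sqrt{ab}=1$ give
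\begin{equation}\label{eq:beta}
\beta_\infty^2=\frac{\xi_\infty}{4g(a)g(b)},\qquad g(a)=\sqrt{\frac a2}\;\frac{\Gamma(a/2+1/4)}{\Gamma(a/2+3/4)}.
\end{equation}
Substituting $e^{-2v/a}$ for the variable in Euler's beta integral, we find
\begin{equation}\label{eq:g}
g(a)=\frac1{\sqrt\pi}\int_0^\infty e^{-v}v^{-1/2}\chi(v/a)\,dv,\qquad \chi(t)=\Bigl(\frac t{\sinh t}\Bigr)^{1/2}.
\end{equation}
The function $\chi$ is even and holomorphic for $|t|<\pi$. It continues to $\re t>0$ and is bounded for $|\arg t|\le\pi/3$.

Now let $h\in\cS$, so that $|\arg\ee|<2\pi/9$ and $|\arg a|=|\arg b|<2\pi/3$. Rotate both rays in \eqref{eq:J} by the angle $-\frac12\arg\ee$. Then $\re v^3\ge|v|^3/2$ on them, and \eqref{eq:V} applies to $\ee v$. Rotate the ray in \eqref{eq:g} by $\frac12\arg a$. Then $\re v\ge|v|/2$ and $\chi(v/a)$ is bounded. The rotated integrals continue $J$ and $g$ analytically. Hence \eqref{eq:xi} and \eqref{eq:beta} hold throughout $\cS$.

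\subsection{Bounds for $\xi_L$ and $\beta_L$}

Fix $\delta=\min(1/100,v_0^2/16)$. Let $J_L$ be the integral \eqref{eq:J} over the unrotated rays, restricted to $|v|\le\sqrt L$. Let $g_L$ be the integral \eqref{eq:g} over $[0,L^{3/2}]$. Recall that
\[
1/a=(1-\rho)^2\ee^3/4,\qquad 1/b=(1+\rho)^2\ee^3/4.
\]
If $|\ee|^2<4\delta/L$ and $|\rho|<2$, then $|\ee v|<v_0/2$ in $J_L$, and $|v/a|,|v/b|<1$ in $g_L$. So $J_L$, $g_L(a)$ and $g_L(b)$ are holomorphic in $(\ee,\rho)$ on this polydisc. If $\bar L$ is large, they are uniformly close there to $\Ai(0)>0$, $1$ and $1$, respectively. Define
\[
\xi_L=J_L(\ee,\rho)J_L(\ee,-\rho),\qquad \beta_L=\frac12\Bigl(\frac{\xi_L}{g_L(a)g_L(b)}\Bigr)^{1/2},
\]
with the principal square root.

By \eqref{eq:sym} and the evenness of $\chi$, both functions are even in $\ee$ and even in $\rho$. They are therefore bounded holomorphic functions of $(h,\tau)=(\ee^2/4,1-\rho^2)$ on $\cP_L$. Their coefficients of $\ee^{2j}$ have degree at most $2j$ in $\rho$, and so degree at most $j$ in $\tau$. This completes part (a).

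The difference $J_{2L}-J_L$ is an integral over $|v|\ge\sqrt L$. By Cauchy's theorem, $J-J_L$ is an integral over the tails of the rotated rays and two arcs of $|v|=\sqrt L$. On all these paths the integrand is at most $C(1+|v|^2)e^{-|v|^3/6}$ in modulus. Both differences are thus $O(e^{-cL^{3/2}})$. The same argument, with an arc of $|v|=L^{3/2}$, applies to $g_{2L}-g_L$ and $g-g_L$.

By \eqref{eq:xi} and \eqref{eq:beta}, part (c) follows once we know that $\beta_\infty$ is the principal root of its square. For fixed $\tau$, $\beta_\infty$ is continuous on the connected set $\cS\cap\{|h|<\delta/\bar L\}$, and its square is close to $\Ai(0)^2/4$ there. By \eqref{eq:w0} it is positive for small $h>0$. So it is the principal root, and Lemma \ref{lem:whit} is proved. \qed

\appendix
\section{Technical Details}\label{sec:app}

\subsection{Proof of Proposition \ref{prop:pf}}\label{sec:apf}

Let $\pi_j$ be the monic Laguerre polynomials for the weight $x^\alpha e^{-x}$, with squared norms $d_j=j!\,\Gamma(j+\alpha+1)$. Put
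\[
f_j(x)=x^{(\alpha-1)/2}e^{-x/2}\pi_j(x),\qquad W_j(x)=xf_j(x),\qquad \cV=\operatorname{span}(f_0,\dots,f_{p-1}).
\]
Then $\int_0^\infty f_kW_j=d_j\delta_{jk}$, $W_{p-1}=W$ and $d_{p-1}=\Gamma(n)\Gamma(p)$. With $f_{-1}=0$, the Laguerre recurrence and differentiation formulas read
\begin{equation}\label{eq:rec}
(x-2j-\alpha-1)f_j=j(j+\alpha)f_{j-1}+f_{j+1},\qquad 2W_j'=j(j+\alpha)f_{j-1}-f_{j+1}.
\end{equation}
The density of the eigenvalues $x_1>\dots>x_p>0$ is \citep[Section 3.2]{muirhead}
\[
\Omega=Z_{n,p}^{-1}\prod_{i<j}(x_i-x_j)\prod_if_0(x_i),\qquad
Z_{n,p}=\frac{2^{np/2}}{\pi^{p/2}}\prod_{i=0}^{p-1}\Gamma\Bigl(\frac{n-i}2\Bigr)\Gamma\Bigl(\frac{p-i}2\Bigr).
\]
We use the same formula to define $\Omega$ on all of $(0,\infty)^p$.

\paragraph{An alternating sum.} Set $x_0=x$. Almost everywhere,
\[
\mathbf 1_{\{x_0>x_1>\dots>x_p\}}=\sum_{k=0}^p(-1)^k\,\mathbf 1_{\{x_0<\dots<x_k\}}\,\mathbf 1_{\{x_{k+1}>\dots>x_p\}}.
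\]
To see this, split the $k$th term, for $k<p$, according to the order of $x_k$ and $x_{k+1}$; the sum telescopes. This is the composition rule for iterated integrals of \citet{chen}. It now suffices to show that
\begin{equation}\label{eq:marg}
\int_{x_{k+1}>\dots>x_p>0}\Omega\,dx_{k+1}\cdots dx_p=\Pi_k(x_1,\dots,x_k)\qquad(0\le k\le p),
\end{equation}
where $\Pi_k$ is formed from $(\psi^*,D^*)$, and that $\Pi_k=0$ for $k>p$.

\paragraph{Pfaffian structure.} Identify $u_1\wedge\dots\wedge u_k$ with the function $\det[u_i(x_j)]$. For $\psi\in\cV$ and $D\in\cV\wedge\cV$, the function $\Pi_k$ is then the component of degree $k$ of $\exp(D)\wedge(1+\psi)$. In particular it vanishes for $k>p$. On $\cV$ define
\[
\langle u,v\rangle=\iint\operatorname{sgn}(x-y)u(x)v(y)\,dx\,dy,\qquad \iota(u)=\int u,
\]
with integrals over $(0,\infty)$. The formula of \citet{debruijn} states that the integral of $u_1\wedge\dots\wedge u_k$ over $x_1>\dots>x_k>0$ is the Pfaffian of $[\langle u_i,u_j\rangle]$, bordered by $(\iota(u_i))_i$ when $k$ is odd. Since $\Omega$ is a density, this Pfaffian is nonzero for a basis of $\cV$.

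It follows that $\cV$ has a basis $e_1,\dots,e_p$ with $\iota(e_i)=\delta_{ip}$ in which the only nonzero products are $\langle e_{2i-1},e_{2i}\rangle=-\langle e_{2i},e_{2i-1}\rangle=1$. For even $p$, choose $e_{p-1}$ with $\langle e_{p-1},\cdot\rangle=\iota$ and complete it to a symplectic basis. For odd $p$, take $e_p$ in the radical of the form, together with a symplectic basis of $\ker\iota$. By de Bruijn's formula, $\Omega=e_1\wedge\dots\wedge e_p$.

Expand this determinant along the variables $x_1,\dots,x_k$ and integrate over the others. A complementary minor integrates to one if its index set is a union of pairs $\{2i-1,2i\}$, possibly together with the single index $p$. Otherwise it integrates to zero. All surviving terms have positive sign, since pairs commute in the exterior algebra and $p$ is the last index. Hence \eqref{eq:marg} holds with $\Pi_k$ formed from
\[
D=\sum_{2i\le p}e_{2i-1}\wedge e_{2i},\qquad \psi=\begin{cases}e_{p-1},&p\text{ even},\\ e_p,&p\text{ odd}.\end{cases}
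\]
For $u\in\ker\iota$, these satisfy
\begin{equation}\label{eq:char}
\langle\psi,u\rangle=0,\qquad \langle D(x,\cdot),u\rangle=-u(x).
\end{equation}

\paragraph{Identification of $\psi$ and $D$.} Let $j\le p-2$. The function $W_j$ vanishes at $0$ and $\infty$, and $W_j'\in\cV$ by \eqref{eq:rec}. Thus $W_j'\in\ker\iota$ and $\langle u,W_j'\rangle=2\int uW_j$. By \eqref{eq:char}, $\psi$ is a multiple of $f_{p-1}$. Comparing leading coefficients in \eqref{eq:marg} for $k=1$, the multiple is
\[
\frac{Z_{n-1,p-1}}{Z_{n,p}}=\frac{\sqrt\pi}{2^\kappa\Gamma(n/2)\Gamma(p/2)}.
\]
So $\psi=\psi^*$.

The second identity in \eqref{eq:char} gives
\[
D(x,y)=-\sum_{j\le p-2}\frac{W_j'(x)f_j(y)}{2d_j}+u(x)f_{p-1}(y)
\]
for some $u\in\cV$. By \eqref{eq:rec} and $d_j=j(j+\alpha)d_{j-1}$, antisymmetry forces
\[
u(x)=-\frac{(p-1)(n-1)f_{p-2}(x)}{4d_{p-1}}=-\frac{W'(x)}{4d_{p-1}}-\frac{(x-2\kappa)W(x)}{8d_{p-1}\,x}.
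\]
Therefore
\[
D(x,y)=-\frac{\partial_xS(x,y)}{2y}-\frac{(x-2\kappa)W(x)W(y)}{8d_{p-1}\,xy},
\]
where
\[
S(x,y)=\sum_{j\le p-2}\frac{W_j(x)W_j(y)}{d_j}+\frac{W(x)W(y)}{2d_{p-1}}=\frac{yW(x)W'(y)-xW'(x)W(y)}{d_{p-1}(x-y)}.
\]
The last equality follows from \eqref{eq:rec} by averaging the Christoffel--Darboux formulas for the sums up to $p-2$ and up to $p-1$. Differentiating and using Whittaker's equation gives
\[
\frac{d_{p-1}}y\,\partial_xS=\frac{W'(x)W'(y)-(x/y)Q^*(x,x)W(x)W(y)}{x-y}-\frac{W(x)W'(y)-W'(x)W(y)}{(x-y)^2}.
\]
Finally, $x^2Q^*(x,x)-(x-y)(x-2\kappa)/4=xyQ^*(x,y)$. Hence $D=\cD_{Q^*}[W]/d_{p-1}=D^*$. \qed

\subsection{Proof of Proposition \ref{prop:lip}}\label{sec:alip}

Let $G$ denote the last factor in the asserted bound. It suffices to prove that $|\PF-1|\le C_KG$ on the ball of radius $K+1$. Cauchy's inequality on complex lines then bounds the derivative of $\PF$ on the ball of radius $K$.

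Let $A_k=\{(K+1)^2(k+1)\}^{(k+1)/4}$, so that $\sum_kA_kx^k/k!$ is entire. For $s\ge0$, \eqref{eq:had} gives
\[
|\PF-1|\le\sum_{k\ge1}\frac{A_kG^k}{k!}\le C_KG.
\]

Let $-\ell\le s<0$, and suppose that $x_1,\dots,x_j\in[-\ell,0)$ and $x_{j+1},\dots,x_k\ge0$. The function
\[
\zeta\mapsto\Pi_k(\zeta x_1,\dots,\zeta x_j,x_{j+1},\dots,x_k)
\]
is holomorphic for $|\zeta|<2$ and bounded by $A_kM^j\prod_{i>j}\phi(x_i)$. By antisymmetry in the first $j$ variables, it vanishes to order at least $j(j-1)/2$ at $\zeta=0$. Schwarz's lemma improves the bound at $\zeta=1$ by the factor $2^{-j(j-1)/2}$. Since $(M\ell)^j2^{-j(j-1)/2}\le G$ for every $j$,
\[
\int_{s<x_1<\dots<x_k}|\Pi_k|\le A_k\sum_{j=0}^k\frac{(M\ell)^j2^{-j(j-1)/2}}{j!}\,\frac{K^{k-j}}{(k-j)!}\le G\,\frac{A_k(1+K)^k}{k!}.
\]
Summing over $k$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:left}}\label{sec:aleft}

Inequality \eqref{eq:K} holds for all large $K$. Put $M=2e^{C_0\ell^3}$, which bounds $|F_{L_*}|$ on $\cP_{L_*}$ and does not depend on $K$. Let
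\[
\nu_*=(L_*/\delta)^{3/2}=(K/\delta)^{3/2}\ell^3,\qquad f(a,b)=F_{L_*}\bigl(-\ell;h(a,b),\tau(a,b)\bigr),
\]
with $h$ and $\tau$ given by \eqref{eq:htau}.

Fix real $a_0,b_0\ge\nu_*$. On the polydisc $|a-a_0|,|b-b_0|<\nu_*/2$ we have $|h|<\delta/L_*$ and $|\tau|\le\cos^{-2}(\pi/12)<3$. So $f$ is holomorphic and bounded by $M$ there. At half-integers $a,b\ge\nu_*$, Proposition \ref{prop:conv}, \eqref{eq:K} and \eqref{eq:left} give
\begin{equation}\label{eq:lattice}
|f(a,b)|\le F_{n,p}(-\ell)+e^{-\ell^3}\le Ce^{-c_1\ell^3}.
\end{equation}

Let $k=\lceil c_1\ell^3/3\rceil\le2\ell^3$, and note that $k\le\nu_*/4$. Interpolate in $a$ at the first $k$ half-integers $a_1<\dots<a_k$ that are at least $a_0$. Since $0\le a_i-a_0\le i$, the $i$th Lagrange basis polynomial has modulus at most $\binom ki$ at $a_0$. These moduli sum to at most $2^k$. By Hermite's formula, the interpolation error at $a_0$ is
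\[
\frac1{2\pi i}\oint\frac{f(z,b)}{z-a_0}\prod_{j=1}^k\frac{a_0-a_j}{z-a_j}\,dz.
\]
Letting the radius of the circle tend to $\nu_*/2$ bounds this by $M(4k/\nu_*)^k$.

Interpolate in $b$ in the same way, and use \eqref{eq:lattice}. We obtain
\[
|f(a_0,b_0)|\le4^kCe^{-c_1\ell^3}+(1+2^k)M\{8(\delta/K)^{3/2}\}^k.
\]
The first term is at most $Ce^{-c_1\ell^3/2}$. Since $k\ge c_1\ell^3/3$, the second is at most $Ce^{-\ell^3}$ once $K$ is a large enough absolute constant. We fix such a $K$.

Let $R=\delta/(4L_*)$ and $0<\tau\le1$. For $0<h\le R$, \eqref{eq:param} gives $a\ge b\ge\nu\ge\nu_*$. Hence $|F_{L_*}|\le Ce^{-c_1\ell^3/2}$ on the segment $[0,R]$, while $|F_{L_*}|\le M$ on the circle $|h|=R$. Let $\omega(h)$ be the harmonic measure of the circle in the disc slit along this segment. As $\log|F_{L_*}|$ is subharmonic,
\[
\log|F_{L_*}(-\ell;h,\tau)|\le C+\omega(h)\,C_0\ell^3-\{1-\omega(h)\}\,c_1\ell^3/2.
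\]
The function $\omega$ depends only on $h/R$ and tends to zero as $h/R\to0$. So the right side is at most $C-c_1\ell^3/4$ when $|h|/R$ is below an absolute constant. Since $R=\delta/(4K\ell^2)$, the lemma follows. \qed

\end{document}
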